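\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Learning Spin Glasses from Moments of Bounded Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, at every temperature, the couplings of the Sherrington--Kirkpatrick model can be estimated to any fixed relative accuracy in polynomial time from moments whose order does not depend on the number $n$ of spins. The previous guarantee needs order $\sqrt n$. For spin glasses on a known random graph of average degree $o(n)$, moments of order four are enough. This order is independent of the temperature, the degree and the accuracy, and it suffices even when most spins are hidden.
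\end{abstract}

\section{Introduction}

Ising models are used to describe dependent binary data in machine learning \citep{ahs}, neuroscience \citep{sbsb} and statistical physics. Spin glasses, whose couplings are random, are the usual benchmark for methods that fit them. The main examples are the Sherrington--Kirkpatrick (SK) model \citep{sk} and its diluted versions \citep{vb}. \citet{nzb} survey this literature.

The means and pairwise correlations of an Ising model determine its parameters, but computing the parameters from them is hard in the worst case \citep{bgs,montanari}. This raises the question of how many more moments an efficient algorithm needs.

One family of methods inverts the correlation matrix and applies a mean-field formula \citep{tanaka}. For the SK model without external field, the underlying formula has been proved at high temperature \citep{eg}. At low temperature these methods are observed to break down. A known heuristic repair clusters the samples, and so needs more than moments \citep{nb}.

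A second family regresses each spin on the others \citep{vmlc,km}. These methods learn the SK model at high temperature \citep{gm} and also at low temperature \citep{ck}, but they read whole configurations. When the graph is known, one can instead read each potential off a marginal that contains its neighborhood \citep{akn,mdf}. The order of the required moments then grows with the degree.

In this paper we show that bounded order is enough for spin glasses. For any fixed temperature, we recover the coupling matrix with relative squared error $\varepsilon$ from moments of order $O(\log(1/\varepsilon))$. The moments may be computed from $O(n)$ samples, which is optimal in $n$ for the SK model, and the graph need not be known.

Our second result removes the dependence of the order on temperature and accuracy. On a known random graph of average degree $d$, we recover the couplings among any $m\gg d$ observed spins from their moments of order four. The proof treats everything outside one edge as an arbitrary distribution, so it uses no correlation decay and no description of the low-temperature phase. In that generality, we show that order three is not enough.

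The closest work is that of \citet{jsvlm}. They learn any model of $\ell_1$ width $\gamma$ from moments of order $O(\gamma+\log(1/\varepsilon))$, and leave open whether the order can be lowered for classes such as the SK model. That model has width $\Theta(\sqrt n)$, so their guarantee needs order $\Theta(\sqrt n)$ and time $\exp(\Theta(\sqrt n\log n))$. We answer their question for the SK model. Our first estimator shares with theirs, and with an expansion of \citet{lvmc}, the idea of truncating the interaction screening loss. Its analysis uses the observation of \citet{ck} that local fields have light tails. The fourth-order estimators work on a different principle.

\section{Model Specification and Learning Objectives}

We consider the distribution on $\{-1,1\}^n$ given by
\[
\mu(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_i b_ix_i\Big),
\]
where $J$ is symmetric with zero diagonal. The fields are unknown and deterministic, with $|b_i|\le B$. The \emph{local field} at site $i$ is $h_i(x)=b_i+\sum_jJ_{ij}x_j$.

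Fix $\beta>0$ and $1\le d\le n$, and put $p=d/n$. Each pair is an edge independently with probability $p$. We set $J_{ij}=\beta\xi_{ij}/\sqrt d$ on edges and $J_{ij}=0$ elsewhere. The $\xi_{ij}$ are i.i.d.\ with $\E\xi^2=1$ and $\E e^{s\xi}\le e^{s^2/2}$ for all real $s$. This includes Gaussians and uniform signs. The SK model is the case $p=1$. Counting closed walks gives
\begin{equation}\label{eq:walks}
\E\|J\|_F^2=\beta^2(n-1),\qquad \E\tr J^4\le(2+\E\xi^4)\beta^4n .
\end{equation}

We write $\av{\cdot}_\mu$ for expectation over the spins, $\av{\cdot}_N$ for the average over $N$ independent samples, and $\E$ for expectation over all other randomness.

\subsection{Interaction Screening}

The conditional probability of $x_i$ given the other spins is $e^{x_ih_i}/(2\cosh h_i)$. Hence, for any $f$ that does not depend on $x_i$,
\begin{equation}\label{eq:screen}
\av{x_ie^{-x_ih_i}f}_\mu=0 .
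\end{equation}
The true parameters therefore minimize the convex loss $\av{e^{-x_ih_i'}}_\mu$ over affine functions $h_i'$ of the other spins \citep{vmlc}. Evaluating this loss requires moments of every order.

\subsection{The Order of an Estimator}

The \emph{moment table of order $k$} lists the numbers $\av{\prod_{i\in I}x_i}_\mu$ for $|I|\le k$. An \emph{empirical} table uses $\av{\cdot}_N$ instead. A table has \emph{accuracy} $\tau$ if every entry is within $\tau$ of its true value. An estimator has \emph{order} $k$ if it sees the data only through a table of order $k$.

We measure error in the Frobenius norm. By \eqref{eq:walks}, a squared error of $\varepsilon n$ is a relative squared error of about $\varepsilon/\beta^2$.

\section{Algorithm Description}

Our first estimator replaces the exponential in the screening loss by its Taylor polynomial $T_k(s)=\sum_{j\le k}s^j/j!$, with $k$ even. Write $\bar x=(x,1)$, and let $\Theta$ range over $n\times(n+1)$ matrices with $\Theta_{ii}=0$. The true parameter is $\Theta^*=(J,b)$. The loss is
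\[
\ell(\Theta)=\sum_{i=1}^n\big\langle T_k\big(-x_i(\Theta\bar x)_i\big)\big\rangle_N .
\]
Since $x_i^2=1$ and $k$ is even, this loss has order $k$. It is convex by Lemma~\ref{lem:taylor} below. With the ellipsoid method, Algorithm~\ref{alg:one} runs in time polynomial in $n^k$, $\log N$ and $\log\Lambda$.

\begin{algorithm}[h]
\caption{Truncated screening}\label{alg:one}
\begin{algorithmic}
\STATE {\bfseries Input:} empirical table of even order $k\ge2$, radius $\Lambda\ge1$
\STATE Minimize $\ell$ over $\|\Theta\|_F\le\Lambda\sqrt n$, to within $N^{-1/2}$, obtaining $(\tilde J,\tilde b)$
\STATE Form $\hat J$ by replacing each singular value $s$ of $\tilde J$ with $\min(s,\Lambda)$
\end{algorithmic}
\end{algorithm}

\subsection{Construction of the Fourth-Order Estimators}

Now suppose that a set $O$ of $m$ spins is observed and that the edges inside $O$ are known. In this subsection $x$ denotes the observed spins and $\mu$ their marginal. The factor of an observed edge $\{u,v\}$ passes through the sum over the hidden spins. Therefore
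\begin{equation}\label{eq:plant}
\mu(x)\propto(1+t\,x_ux_v)\,\nu(x),\qquad t=\tanh J_{uv},
\end{equation}
where $\nu$ is the marginal of the model with that edge removed.

At low temperature, $x_u$ and $x_v$ can be strongly correlated under $\nu$. But they are a random pair for $\nu$, so their correlation should also be visible in the other spins. We use two ways of subtracting it.

\paragraph{Matching} Fix $\eta$ with $1/\eta$ a positive integer. Define $R_1=1$, $Q_j=\eta^{-1}(5/\eta)^{R_j}$ and $R_{j+1}=Q_j/\eta^2$. Choose $j$ uniformly from $\{1,\dots,\eta^{-2}\}$. Let $\mathcal P$ be the set of probability vectors on $O$ with entries at most $Q_j/m$, and put
\[
V(s)=\min_{\alpha\in\mathcal P}\max_{\gamma\in\mathcal P}
\big\langle(1-s\,x_ux_v)(x_u-\alpha\cdot x)(x_v-\gamma\cdot x)\big\rangle_\mu .
\]
This is the value of a bilinear game with payoffs of order four, so it is computed by a linear program. The estimate $\hat t$ minimizes $|V(s)|$ over the multiples of $1/m$ in $[-1,1]$. Pairing a variable with a similar one to cancel a nuisance effect is the classical matched-pairs idea \citep{mcnemar}. Here the game selects the matches.

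\paragraph{Regression} When $d$ is large, $t$ is small and we need a finer estimate. Fix an integer $L$ and choose $z$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$. With $\Sigma_\mu=\av{xx^T}_\mu$, define the ridge residual of a function $f$ by
\[
S_\mu f=f-x^T(\Sigma_\mu+zI)^{-1}\av{xf}_\mu .
\]
Put $r_w^\mu=S_\mu x_w$ and $a_w^\mu=x_wr_w^\mu$. For each $w\in O$, compute
\begin{align*}
y_w&=\av{r_u^\mu\,x_va_w^\mu}_\mu,\\
g_w&=\av{x_va_u^\mu\,S_\mu(x_va_w^\mu)}_\mu
=\av{a_u^\mu a_w^\mu}_\mu-\av{x\,x_va_u^\mu}_\mu^T(\Sigma_\mu+zI)^{-1}\av{x\,x_va_w^\mu}_\mu .
\end{align*}
Both have order four, because $r^\mu_w$ is linear and $a^\mu_w$ is quadratic. The estimate is $\hat t=\sum_wy_wg_w/\sum_wg_w^2$, or zero if the denominator vanishes. The use of residuals follows \citet{robinson}. Separating direct effects from a low-rank background is familiar from Gaussian models \citep{cpw}.

\begin{algorithm}[h]
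\caption{Fourth-order estimation}\label{alg:two}
\begin{algorithmic}
\STATE {\bfseries Input:} table of order four on $O$, edges inside $O$, degree $d$, constants $\eta,L,d_0,\Gamma$
\FOR{each edge $\{u,v\}$ inside $O$}
\STATE Compute $\hat t$ by matching if $d<d_0$, and by regression otherwise
\STATE Clip $\hat t$ to absolute value at most $\tanh(\Gamma/\sqrt d)$ and set $\hat J_{uv}=\tanh^{-1}\hat t$
\ENDFOR
\STATE Set all other entries of $\hat J$ to zero
\end{algorithmic}
\end{algorithm}

\section{Theory}

We begin with two facts used by both analyses. The first says that local fields stay bounded in distribution at every temperature. Let $M(\lambda)=\max_i\E\av{e^{\lambda|h_i|}}_\mu$.

\begin{lemma}\label{lem:field}
For $\lambda\ge0$ and $s=\lambda+1$, we have $M(\lambda)\le2\exp(sB+e^{s^2\beta^2/2})$. If $p=1$, then $M(\lambda)\le2\exp(sB+s^2\beta^2/2)$.
\end{lemma}
\begin{proof}
Let $\mu'$ be the model with site $i$ deleted. It is independent of row $i$ of $J$. The marginal of $\mu$ on the other sites has density $\cosh h_i/\av{\cosh h_i}_{\mu'}\le e^{|h_i|}$ with respect to $\mu'$. So it suffices to bound $\E e^{s|h_i(x)|}$ for fixed $x$. By independence,
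\[
\E e^{\pm sh_i(x)}\le e^{sB}\big(1-p+pe^{s^2\beta^2/(2d)}\big)^n .
\]
This gives the second bound. The first follows from $d(e^{a/d}-1)\le e^a$ for $d\ge1$ and $a\ge0$.
\end{proof}

The second fact holds for any positive distribution $\nu$ on a cube. Let $\partial_wf=\frac12(f|_{x_w=1}-f|_{x_w=-1})$ and $\zeta_w(x)=x_w/(2\nu(x_w\mid x_{-w}))$. Conditioning on $x_{-w}$ gives
\begin{equation}\label{eq:zeta}
\av{\zeta_wf}_\nu=\av{\partial_wf}_\nu,\qquad
\av{\zeta_w^2}_\nu=\Big\langle\frac1{4\pi_w(1-\pi_w)}\Big\rangle_\nu,
\end{equation}
where $\pi_w=\nu(x_w=1\mid x_{-w})$. For an Ising model the last quantity equals $\av{\cosh^2h_w}$. By Jensen's inequality, it can only decrease when other spins are hidden. Thus $\E\av{\zeta_w^2}\le M(2)$ for the spin glass and for each of its marginals.

\subsection{Consistency of Truncated Screening}

A candidate parameter can have very large local fields, and $T_k$ is then a poor approximation of the exponential. The next lemma lets us use the approximation only at the true parameter.

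\begin{lemma}\label{lem:taylor}
Let $k\ge2$ be even and $\lambda\ge1$. For all real $s$,
\[
T_k''(s)\ge e^{-k},\qquad |e^s-T_{k-1}(s)|\le\lambda^{-k}e^{\lambda|s|}.
\]
\end{lemma}
\begin{proof}
We have $T_k''=T_j$ with $j=k-2$, and the case $j=0$ is clear. Otherwise let $s_0$ minimize $T_j$. Then $T_{j-1}(s_0)=0$, so $s_0<0$ and $T_j(s_0)=s_0^j/j!$. If $|s_0|\ge j$, this is at least one. If $|s_0|<j$, the Lagrange remainder gives $s_0^j/j!\ge e^{s_0}-T_{j-1}(s_0)\ge e^{-j}$. For the second claim, use $|s|^i\le\lambda^{-k}(\lambda|s|)^i$ in each term with $i\ge k$.
\end{proof}

\begin{theorem}\label{thm:dense}
Let $0<\varepsilon<1/100$. There are $\Lambda=O(\varepsilon^{-1/2})$ and an even $k=O(\log(1/\varepsilon))$ such that, for all $n$, all $1\le d\le n$ and all $N\ge n\varepsilon^{-O(1)}$, Algorithm~\ref{alg:one} satisfies
\[
\E\|\hat J-J\|_F^2\le\varepsilon n .
\]
For the SK model one may take $k=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. The implied constants depend only on $\beta$ and $B$.
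\end{theorem}
\begin{proof}
Let $C$ denote constants that depend only on $\beta$ and $B$. Fix $\lambda\ge1$ and assume $N\ge n$. We first work on the event $\mathcal A=\{\|\Theta^*\|_F\le\Lambda\sqrt n\}$. Put $\Delta=(\tilde J,\tilde b)-\Theta^*$ and $D^2=\av{\|\Delta\bar x\|^2}_N$. Note that $\|\Delta\|_F\le2\Lambda\sqrt n$.

\emph{Error in the local fields.} Write $x_iT_{k-1}(-x_ih_i)=\psi_i+\rho_i$ with $\psi_i=x_ie^{-x_ih_i}$. Let $G$ be the matrix $\av{\psi\bar x^T}_N$ with its $(i,i)$ entries set to zero, and let $R^2=\av{\|\rho\|^2}_N$. Given $J$, the entries of $G$ have mean zero by \eqref{eq:screen}. Together with Lemma~\ref{lem:taylor}, this gives
\[
\E\|G\|_F^2\le n^2M(2)/N,\qquad \E R^2\le n\lambda^{-2k}M(2\lambda).
\]
Since $\Theta^*$ is feasible and $T_k''\ge e^{-k}$, expanding $\ell$ around $\Theta^*$ gives
\[
\tfrac12e^{-k}D^2\le\av{(\psi+\rho)\cdot\Delta\bar x}_N+N^{-1/2}
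\le2\Lambda\sqrt n\,\|G\|_F+RD+N^{-1/2}.
\]
Using $RD\le e^{-k}D^2/4+e^kR^2$, we obtain
\[
\E[D^2\mathbf 1_{\mathcal A}]\le Cn\Big(\Lambda e^k\sqrt{n/N}+(e/\lambda)^{2k}M(2\lambda)\Big).
\]

\emph{Error in nuclear norm.} Let $\zeta$ be defined from $\mu$. By \eqref{eq:zeta}, $\av{\bar x\zeta^T}_\mu$ is the identity matrix with a zero row appended. Setting $F=\av{\bar x\zeta^T}_N-\av{\bar x\zeta^T}_\mu$, we get
\[
\tilde J-J=\av{(\Delta\bar x)\zeta^T}_N-\Delta F .
\]
Hence $\|\tilde J-J\|_*\le D\av{\|\zeta\|^2}_N^{1/2}+\|\Delta\|_F\|F\|_F$. Also $\E\av{\|\zeta\|^2}_N\le nM(2)$ and $\E\|F\|_F^2\le n(n+1)M(2)/N$. By Cauchy--Schwarz,
\[
\E[\|\tilde J-J\|_*\mathbf 1_{\mathcal A}]\le Cn\Big((e/\lambda)^kM(2\lambda)^{1/2}+\Lambda e^{k/2}(n/N)^{1/4}\Big).
\]

\emph{Error in Frobenius norm.} The last step of the algorithm is the Euclidean projection onto the operator-norm ball of radius $\Lambda$. Let $J^\circ$ be the projection of $J$. Projections onto convex sets are firmly nonexpansive, so
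\[
\|\hat J-J^\circ\|_F^2\le\tr\big((\hat J-J^\circ)^T(\tilde J-J)\big)\le2\Lambda\|\tilde J-J\|_* .
\]
Moreover $\|J-J^\circ\|_F^2\le\tr J^4/\Lambda^2$. Outside $\mathcal A$ we have
\[
\|\hat J-J\|_F^2\le4\|\Theta^*\|_F^2\le4\|\Theta^*\|_F^4/(\Lambda^2n).
\]
Combining these bounds with $\|J\|_F^4\le n\tr J^4$ and \eqref{eq:walks} gives
\[
\frac1n\E\|\hat J-J\|_F^2\le C\Big(\Lambda^{-2}+\Lambda(e/\lambda)^kM(2\lambda)^{1/2}+\Lambda^2e^{k/2}(n/N)^{1/4}\Big).
\]
Take $\lambda=e^2$. Choose $\Lambda$, then $k$, then $N$, so that each term is at most $\varepsilon/3$. For the SK model take $\lambda=\sqrt k$ instead. Lemma~\ref{lem:field} then gives $(e/\lambda)^kM(2\lambda)^{1/2}\le(C/k)^{k/2}$.
\end{proof}

\paragraph{Remark} For the Gaussian SK model, the dependence of $N$ on $n$ is optimal even with full samples. Estimating $\binom n2$ independent Gaussians to half their variance takes $\frac12\binom n2$ bits of information, and one sample carries at most $n$ bits. Also, taking $\varepsilon=n^{-c}$ for a large constant $c$ shows that order $O(\log n/\log\log n)$ recovers every coupling to inverse polynomial accuracy.

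\subsection{The Single-Edge Argument}

We analyze the fourth-order estimators in a setting that makes no reference to spin glasses. For a positive distribution $\nu$, put $K_w=1+\av{\zeta_w^2}_\nu$.

\begin{definition}
A \emph{single-edge problem with constant $K$} consists of a number $t\in(-1,1)$ and a positive distribution $\nu$ on $\{-1,1\}^m$ with $\frac1m\sum_wK_w\le K$. A pair $(u,v)$ of distinct sites is drawn uniformly. The estimator receives $(u,v)$ and a moment table of accuracy $m^{-4}$ for the distribution $\mu$ in \eqref{eq:plant}.
\end{definition}

The probabilities below are over $(u,v)$ and the random scale $j$ or $z$. The bounds hold simultaneously for all tables of the stated accuracy.

In this subsection, averages and norms of functions without a subscript refer to $\nu$. We put $\sigma=x_ux_v$. The operator $f\mapsto\sum_w\av{x_wf}x_w$ on $L^2(\nu)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. They sum to $m$, so $\lambda_i\le m/i$.

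The first proof uses the scale selection behind spectral regularity lemmas \citep{szegedy}. Related partitions of Gibbs measures appear in \citet{bc}.

\begin{proposition}\label{prop:match}
For every $K$, $\delta>0$ and $t_0<1$, there are $\eta$ and $m_0$ with the following property. If $m\ge m_0$ and $|t|\le t_0$, then matching gives $|\hat t-t|\le\delta$ with probability at least $1-\delta$.
\end{proposition}
\begin{proof}
\emph{The game is nearly fair at $s=t$.} Write $x_w=f_w+f_w'+f_w''$. The three terms are the projections on the eigenfunctions with index at most $R_j$, in $(R_j,R_{j+1}]$, and above $R_{j+1}$. The middle ranges are disjoint for different $j$, so
\[
\E_j\,\frac1m\sum_w\|f_w'\|^2\le\eta^2 .
\]
Every $\gamma\in\mathcal P$ has $\|\gamma\|^2\le Q_j/m$. Therefore
\[
\|\gamma\cdot f''\|^2\le\frac{Q_j}{R_{j+1}}=\eta^2,\qquad
\sum_{u,v}\av{f_u''f_v''}^2=\sum_{i>R_{j+1}}\lambda_i^2\le\eta^2m^2 .
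\]

Divide the unit ball of $\mathbb R^{R_j}$ into at most $(5/\eta)^{R_j}$ cells of diameter at most $\eta$. Group the sites according to the cell containing $f_w$, and let $\alpha^u$ be uniform on the group of $u$. At most $\eta m$ sites lie in groups smaller than $m/Q_j$. For all other sites, $\alpha^u\in\mathcal P$.

We have $\|f_u-\alpha^u\cdot f\|\le\eta$ and $\|x_v-\gamma\cdot x\|\le2$. So, for every $\gamma\in\mathcal P$,
\[
|\av{(x_u-\alpha^u\cdot x)(x_v-\gamma\cdot x)}|
\le2\eta+2\|f_u'-\alpha^u\cdot f'\|+|\av{f_u''f_v''}|+3\eta .
\]
Centering within groups does not increase $\sum_w\|f_w'\|^2$, so the right side has expectation at most $9\eta$. The same argument applies with $u$ and $v$ exchanged. By Markov's inequality, with probability at least $1-20\sqrt\eta$, each player has a strategy that keeps $\av{(x_u-\alpha\cdot x)(x_v-\gamma\cdot x)}$ within $\sqrt\eta$ of zero, whatever the other does.

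The measure $(1-t\sigma)\mu$ equals $\nu$ times $(1-t^2)/(1+t\av\sigma)$, and this factor lies in $(0,2]$. On the event above, therefore, $|V(t)|\le2\sqrt\eta$.

\emph{The value is strictly decreasing.} The coefficient of $-s$ in the payoff is
\begin{equation}\label{eq:slope}
\av{(1-x_u\,\alpha\cdot x)(1-x_v\,\gamma\cdot x)}_\mu ,
\end{equation}
and the integrand is nonnegative. Suppose that $K_u,K_v\le H$, which fails with probability at most $2K/H$. Suppose also that $m\ge4Q_j$. Let $\alpha',\gamma'$ be $\alpha,\gamma$ with coordinates $u,v$ deleted. With $\sgn0=1$, the integrand is at least $1/4$ on the event
\[
\mathcal F=\{x_u=-\sgn(\alpha'\cdot x),\ x_v=-\sgn(\gamma'\cdot x)\}.
\]

Let a superscript $w$ denote flipping spin $w$. Since $\nu(x^w)/\nu(x)\le2|\zeta_w(x)|$, Cauchy--Schwarz gives $\nu(\mathcal E)^2\le4K_w\,\nu(\mathcal E^w)$ for every event $\mathcal E$. The four events obtained from $\mathcal F$ by flipping a subset of $\{u,v\}$ partition the cube, so one has probability at least $1/4$. Applying the last inequality at most twice gives $\nu(\mathcal F)\ge2^{-14}H^{-3}$. Since $\mu\ge\frac12(1-t_0)\nu$, the quantity \eqref{eq:slope} is at least
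\[
c=2^{-17}(1-t_0)H^{-3}
\]
for all $\alpha,\gamma\in\mathcal P$. It follows that $|V(s)-V(t)|\ge c|s-t|$.

\emph{Conclusion.} The function $V$ is $4$-Lipschitz, and errors in the table change it by at most $8m^{-4}$. Thus $|V(\hat t)|\le|V(t)|+20/m$, and $c|\hat t-t|\le4\sqrt\eta+20/m$. Choose $H$, then $\eta$, then $m_0$.
\end{proof}

\begin{proposition}\label{prop:reg}
For every $K$ and $\delta>0$, there are $L$ and $c_0\in(0,1/8)$ with the following property. If $m\ge1/c_0$ and $|t|\le c_0$, then with probability at least $1-\delta$ regression gives
\[
|\hat t-t|\le\delta|t|+\frac1{c_0\sqrt m}.
\]
\end{proposition}
\begin{proof}
Define $\Sigma$, $S$, $r_w$ and $a_w$ from $\nu$ in place of $\mu$. They do not depend on $(u,v)$. The operator $\Pi=I-S$ is self-adjoint with eigenvalues $\lambda_i/(\lambda_i+z)$. In particular $\|a_w\|=\|r_w\|\le1$. Also $r=Ax$, where $A=z(\Sigma+zI)^{-1}$ has norm at most one. Put
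\[
\kappa_v(u,w)=\av{x_va_u\,S(x_va_w)}.
\]
For a vector indexed by $w$, let $\|\cdot\|_{\rm av}$ be its root mean square. Constants in $O(\cdot)$ are absolute in this proof.

\emph{Two spectral bounds.} The operator $f\mapsto\sum_u\av{r_uf}r_u$ has eigenvalues $z^2\lambda_i/(\lambda_i+z)^2$. Its $i$-th largest eigenvalue is therefore at most $\min(\lambda_i,z)$. In particular, for every $f$,
\begin{equation}\label{eq:bessel}
\sum_u\av{r_uf}^2\le z\|f\|^2 .
\end{equation}
Multiplication by a $\pm1$-valued function $\phi$ is unitary. Von Neumann's trace inequality gives
\[
\sum_u\|\Pi(\phi r_u)\|^2\le\sum_i\min(1,\lambda_i/z)\min(\lambda_i,z)=\sum_i\min(z,\lambda_i^2/z).
\]
The sum of $\min(z,\lambda^2/z)$ over powers of two $z$ is at most $4\lambda$. Hence
\begin{equation}\label{eq:gap}
\E_z\,\frac1m\sum_u\|\Pi(\phi r_u)\|^2\le\frac4L .
\end{equation}

\emph{The effect of the edge.} Write $\mu=(1+\omega)\nu$. Then $\omega=t(\sigma-\av\sigma)/(1+t\av\sigma)$ and $|\omega|\le3|t|$. Let $Sf=f-\theta\cdot x$ and $S_\mu g=g-\varphi\cdot x$. The normal equations are $\av{x\,Sf}=z\theta$ and $\av{x\,S_\mu g}_\mu=z\varphi$. They imply
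\begin{align}
S_\mu g&=Sg-\Pi(\omega S_\mu g),\label{eq:res1}\\
\av{f\,S_\mu g}_\mu&=\av{g\,Sf}+\av{\omega\,Sf\,S_\mu g}.\label{eq:res2}
\end{align}
For \eqref{eq:res1}, rewrite the second normal equation as $(\Sigma+zI)\varphi=\av{x(g+\omega S_\mu g)}$. For \eqref{eq:res2}, subtract $\av{g\,Sf}=\av{Sf\,S_\mu g}+z\theta\cdot\varphi$ from $\av{f\,S_\mu g}_\mu=\av{Sf\,S_\mu g}_\mu+z\theta\cdot\varphi$.

By \eqref{eq:res1}, $\|S_\mu g-Sg\|=O(|t|)\|g\|$ and $a_w^\mu=a_w-x_w\Pi(\omega r_w^\mu)$. In particular,
\begin{equation}\label{eq:gk}
g_w=\kappa_v(u,w)+O(|t|).
\end{equation}
Now apply \eqref{eq:res2} with $f=x_u$ and $g=x_va_w^\mu$. Since $\sigma r_u=x_va_u$, we obtain
\begin{align*}
y_w={}&\av{r_ux_va_w}-\av{\Pi(x_vx_wr_u)\,\omega r_w^\mu}\\
&+t\,\kappa_v(u,w)-t\av\sigma\av{r_u\,S(x_va_w)}+O(t^2).
\end{align*}
Fix $v$ and $w$, and average over $u$ and $z$. The restriction $u\ne v$ costs at most a factor of two. The first and fourth terms are controlled by \eqref{eq:bessel}, and the second by \eqref{eq:gap}. Thus
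\begin{equation}\label{eq:noise}
\E\|y-tg\|_{\rm av}^2=O\big(2^L/m+t^2/L+t^4\big).
\end{equation}

Errors in the table change $y_w$ and $g_w$ by $O(1/m)$, so they do not affect \eqref{eq:noise}. Indeed, each is a sum of at most two matrix products of bounded length. In each product at most two factors are $m\times m$ slices of the table, of norm at most $m$, and the others have norm at most one. Every factor is perturbed by $O(m^{-3})$ in operator norm.

\emph{The denominator.} We have $\av{f\,Sf}=\min_\theta(\|f-\theta\cdot x\|^2+z\|\theta\|^2)$. By \eqref{eq:zeta}, $\av{\partial_wf}=\av{\zeta_w(f-\theta\cdot x)}+\theta_w$. Since $z\ge1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:coerce}
\av{\partial_wf}^2\le K_w\av{f\,Sf}.
\end{equation}
Taking $f=x_w$ shows that $\av{a_w}\ge1/K_w$.

Let $m\ge H^4$ and fix $v$ with $K_v\le H$. Define
\[
U=\{u:\ K_u\le H,\ \|\kappa_v(u,\cdot)\|_{\rm av}\le H^{-4}\}.
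\]
We claim that $|U|\le4m/H$. This is clear if $|U|<4H\sqrt m$, so assume otherwise.

Put $\bar a=|U|^{-1}\sum_{u\in U}x_u(Ax)_u$. Rows and columns of $A$ have $\ell_1$ norm at most $\sqrt m$, so $|\partial_v\bar a|\le2\sqrt m/|U|\le1/(2H)$. Since $\partial_v(x_v\bar a)=\bar a-x_v\partial_v\bar a$ and $\av{\bar a}\ge1/H$, we get $\av{\partial_v(x_v\bar a)}\ge1/(2H)$. Now \eqref{eq:coerce} gives
\[
\frac1{4H^3}\le\av{x_v\bar a\,S(x_v\bar a)}
=\frac1{|U|^2}\sum_{u,w\in U}\kappa_v(u,w)\le\frac{m}{|U|H^4},
\]
which proves the claim.

It follows that $\|\kappa_v(u,\cdot)\|_{\rm av}>H^{-4}$ except with probability $(2K+8)/H$. Choose $H$ to make this at most $\delta/2$. For small $c_0$, equation \eqref{eq:gk} then gives $\|g\|_{\rm av}\ge H^{-4}/2$.

\emph{Conclusion.} We have $|\hat t-t|\le\|y-tg\|_{\rm av}/\|g\|_{\rm av}$. By \eqref{eq:noise} and Markov's inequality, with probability at least $1-\delta$,
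\[
|\hat t-t|=O(H^4\delta^{-1/2})\Big(\sqrt{2^L/m}+|t|/\sqrt L+t^2\Big).
\]
Choose $L$ large and then $c_0$ small.
\end{proof}

\subsection{Consistency at Order Four}

It remains to observe that an edge of a random graph is nearly a random pair for the rest of the model.

\begin{theorem}\label{thm:four}
For every $\beta$, $B$ and $\varepsilon>0$, there are constants $C_0,\eta,L,d_0,\Gamma$ with the following property. Let $d\ge1$, and let $O$ be any fixed set of $m\ge C_0d$ sites. Given the edges inside $O$ and an order-four table of accuracy $m^{-4}$ on $O$, Algorithm~\ref{alg:two} runs in time polynomial in $m$ and satisfies
\[
\E\sum_{u,v\in O}(\hat J_{uv}-J_{uv})^2\le\varepsilon\,\E\sum_{u,v\in O}J_{uv}^2 .
\]
\end{theorem}
\begin{proof}
Choose a uniform pair of distinct sites $u,v\in O$ and condition on its being an edge. Put $X=\sqrt d\,J_{uv}=\beta\xi_{uv}$ and $\hat X=\sqrt d\,\hat J_{uv}$. The claim is equivalent to $\E(\hat X-X)^2\le\varepsilon\beta^2$.

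Let $J'$ be $J$ with this edge deleted. The variable $X$ is independent of $(J',u,v)$. The law of $(J',u,v)$ is that of a fresh spin glass and an independent uniform pair, conditioned on the pair not being an edge. For $C_0\ge2$, this condition has probability $1-p\ge1/2$. We may therefore treat $(u,v)$ as independent of $J'$, at the cost of doubling failure probabilities.

Let $\nu$ be the marginal on $O$ of the model with couplings $J'$. By \eqref{eq:plant}, we now have a single-edge problem with $t=\tanh(X/\sqrt d)$. Fix $\delta>0$. Since $\E K_w\le1+M(2)$, the problem has constant $K=(1+M(2))/\delta$ with probability at least $1-\delta$.

Fix $\Gamma\ge1$ and condition on a value of $X$ with $|X|\le\Gamma$. Take $L$ and $c_0$ from Proposition~\ref{prop:reg}, and put $d_0=(\Gamma/c_0)^2$.

If $d\ge d_0$, then $|t|\le c_0$. For large $C_0$, that proposition gives
\[
\sqrt d\,|\hat t-t|\le\delta\Gamma+\frac1{c_0\sqrt{C_0}}\le\delta(\Gamma+1).
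\]
If $d<d_0$, apply Proposition~\ref{prop:match} with $t_0=\tanh\Gamma$ and with $\delta/\sqrt{d_0}$ in place of $\delta$. This gives the same bound once $C_0\ge m_0$. In either case the total failure probability is at most $4\delta$.

The function $\tanh^{-1}$ has derivative at most $\cosh^2\Gamma$ on the clipping interval, and $|\hat X|\le\Gamma$ always. Therefore
\[
\E(\hat X-X)^2\le4\E[X^2\mathbf 1_{|X|>\Gamma}]+16\delta\Gamma^2+\delta^2(\Gamma+1)^2\cosh^4\Gamma .
\]
Choose $\Gamma$ large and then $\delta$ small.
\end{proof}

\paragraph{Remark} With all spins observed, Theorem~\ref{thm:four} covers every sequence of degrees $1\le d=o(n)$. It also covers $d\ll m\ll n$, where almost all neighbors of an observed spin are hidden. By Hoeffding's inequality, $O(m^8\log m)$ samples give a table of the required accuracy with high probability.

\subsection{Relationship to Lower Orders}

Theorem~\ref{thm:four} uses the randomness of only one edge at a time. The single-edge problem cannot be solved with fewer moments.

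\begin{proposition}
There is $\delta_0>0$ with the following property. For every $m\ge2$ and every estimator of order three, there is a single-edge problem with $K=4$ and $|t|\le3/4$ on which $|\hat t-t|\ge\delta_0$ with probability at least $1/8$, even given exact moments.
\end{proposition}
\begin{proof}
Suppose $0<q^2<f<q$. There is a symmetric variable $s$, taking three values in $[-1,1]$, with $\E s^2=q$ and $\E s^4=f$. Under $\nu$, let the spins be independent given $s$, with means $\theta_ws$, where $0<\theta_w\le3/4$. Every conditional spin probability is at least $1/8$, so $K_w\le4$.

Suppose that $\theta_u=\theta_v=\theta$, and put $c=\theta^2q$. The odd moments of $\mu$ vanish. For distinct $w,w'$ outside $\{u,v\}$,
\[
\av{x_ux_v}_\mu=\frac{c+t}{1+ct},\qquad
\frac{\av{x_ux_w}_\mu}{\theta_w}=\frac{c(1+t)}{\theta(1+ct)},\qquad
\frac{\av{x_wx_{w'}}_\mu}{\theta_w\theta_{w'}}=\frac{q+t\theta^2f}{1+ct},
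\]
and $\av{x_vx_w}_\mu=\av{x_ux_w}_\mu$.

Start from $(t,\theta,q,f)=(\frac12,\frac12,\frac14,\frac18)$ and move $t$ slightly to $t'\neq t$, holding the three right sides fixed. The first determines $c'$, the second $\theta'$ and $q'$, and the third $f'$. By continuity the new parameters are admissible.

In both problems, draw the $\theta_w$ independently and uniformly from $\{\theta,\theta'\}$. Consider the event $\theta_u=\theta_v=\theta$ in the first problem and the event $\theta_u=\theta_v=\theta'$ in the second. Each has probability at least $1/4$, and conditional on them the estimator's inputs have the same law. So in one of the problems it errs by at least $|t-t'|/2$ with probability at least $1/8$. By averaging, this holds for some fixed choice of the $\theta_w$.
\end{proof}

\section{Conclusion}

At any fixed temperature and accuracy, the Sherrington--Kirkpatrick model can be learned in polynomial time from moments of bounded order. On known random graphs of vanishing density, the single order four works for all temperatures and accuracies.

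Both guarantees bound the average error over couplings. The second is asymptotic: our choice of scales makes $C_0$ very large, and we do not claim a practical rate.

We have not determined whether one fixed order gives vanishing relative error on the complete graph, or whether order four suffices when the graph is unknown. Our lower bound concerns arbitrary background distributions, so it also leaves open whether pairwise correlations suffice for the spin glass itself.

\end{document}
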